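# On the Complexity of Max-SAT Resolution with Short Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Branch and bound solvers for weighted Max-SAT obtain lower bounds by applying weighted resolution to short clauses. In SAT, limiting resolution to clauses of size at most $k$ makes it polynomial for every fixed $k$. We ask what the same limit achieves in Max-SAT, when weights are integers and the limit applies to every clause that a step reads or writes.

We prove that deciding whether any positive lower bound can be derived is EXPSPACE-complete when $k$ is part of the input, and PSPACE-complete for every fixed $k\ge 3$. For $k=3$ this holds for unweighted Max-3-SAT. We also give formulas with $O(k^2)$ literals in which a positive bound can be derived within the limit $k$, but only in $2^{2^{\Omega(k)}}$ steps. This is far more than unrestricted variable elimination needs. The completeness results and the length bound hold for formulas without mandatory clauses. They also hold for formulas with upper bound $2$ and a single soft clause.

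## 1 Introduction

Larrosa, Heras and de Givry [1] developed a logical framework for weighted Max-SAT in which an upper bound $\top$ is part of the instance and SAT is the case $\top=1$. Its central rule, Max-RES, replaces two clashing clauses by their resolvent and some compensation clauses. The rule is complete [2], and variable elimination with it has the same worst-case bound as in SAT [1]. Since that bound is exponential, solvers apply the rule only to very short clauses, of which there are few [1,3].

In SAT the count of short clauses settles the matter. Resolution only adds clauses, so with $n$ variables and clauses of size at most $k$ it reaches its closure in $O(n^k)$ steps. Max-RES, in contrast, consumes its premises, and a small example in [1, Section 4.4] shows that it can return to its starting point. This raises a question that, to our knowledge, has not been studied. *How hard is it to find the lower bound that Max-RES can derive with short clauses, and how many steps may the derivation need?*

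In this paper we answer it for every $k\ge3$, by using that example as a component of a reversible machine. The table summarizes Theorems 11 and 12. Weights are integers, and compensation clauses count toward the limit $k$.

| | Classical resolution | Max-RES |
|---|---|---|
| Is $\Box$ derivable? Fixed $k\ge3$ | in P | PSPACE-complete |
| Is $\Box$ derivable? $k$ in the input | EXPTIME-complete [4] | EXPSPACE-complete |
| Steps in the worst case, fixed $k\ge4$ | $O(n^k)$ | $2^{\Omega(n^{k-3})}$ |

The last column holds without mandatory clauses. It also holds with $\top=2$ and one soft clause, the smallest departure from SAT that the framework allows. When $k$ grows, the number of steps can be doubly exponential in the square root of the number of literals.

The closest earlier work is that of Berkholz [4]. Besides the result in the table, he gave formulas whose width-$k$ resolution refutations need $\Omega(n^{k-1})$ steps, while width $k+1$ allows short ones. Cases where a width limit forces proofs longer than brute force are known for tree-like resolution [5,6]. Those bounds hold over a range of widths, whereas ours hold at one width. They do not carry over to Max-RES, which tree-like resolution does not simulate [7]. The length bounds for Max-RES in [7,8] are at most singly exponential. In weighted constraint satisfaction, finding the best arc consistency closure is NP-hard with integer costs [9], and a relaxation with rational costs is polynomial [10].

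We borrow several ideas. Tuples are encoded with one variable per row and sent through gadgets that only complete tuples can cross, as in [4,11]. Our labelling of clauses refines the families of assignments that characterize resolution width [12]. The simulation of machines uses uncomputation [13] and the symmetric closure of a deterministic computation [14].

Section 2 recalls the framework and Section 3 defines bounded resolution. Section 4 introduces an auxiliary rewriting problem, which Section 5 encodes as Max-SAT. Section 6 proves the main theorems and Section 7 lists open questions. Two longer proofs are given in the appendices.

## 2 Preliminaries on Max-SAT

A *clause* is a disjunction of literals over distinct variables, which we also treat as a set. The empty clause is $\Box$. An *instance* $(\mathcal F,\top)$ consists of a positive integer $\top$ and a set of weighted clauses $(C,w)$ with integer weights $1\le w\le\top$. Numbers are written in binary. A clause is *mandatory* if its weight is $\top$, and *soft* otherwise.

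Let $u\oplus w=\min\{u+w,\top\}$. Let $u\ominus w$ be $u-w$ if $u<\top$, and $\top$ otherwise. The cost of an assignment is the $\oplus$-sum of the weights of the clauses that it falsifies, so the weight of $\Box$ is a lower bound on every cost. Equal clauses are aggregated with $\oplus$ as soon as they appear, and clauses of weight $0$ are dropped.

We consider four rules, all of which preserve costs. The first three are from [1] and the last is studied in [7,15].

- *Max-RES.* If $A\vee B$ is not a tautology and $m=\min\{u,w\}$, replace $(x\vee A,u)$ and $(\bar x\vee B,w)$ by
$$(A\vee B,m),\quad (x\vee A,u\ominus m),\quad (\bar x\vee B,w\ominus m),\quad (x\vee A\vee\bar B,m),\quad (\bar x\vee\bar A\vee B,m).$$
Here $x\vee A\vee \bar B$ stands for the *compensation clauses* $x\vee A\vee b_1\vee\dots\vee b_{i-1}\vee\bar b_i$, where $b_1,b_2,\dots$ list $B\setminus A$ in any order. The last term is read symmetrically.
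- *Absorption.* Remove a clause that has a mandatory proper subclause.
- *Hardening.* Make $C$ mandatory if its weight and the weights of some of its proper subclauses have $\oplus$-sum $\top$.
- *Split.* Replace $(C,w)$ by $(C\vee y,w)$ and $(C\vee\bar y,w)$, where $y$ is a variable not in $C$.

## 3 Bounded Resolution

**Definition 1.** A *$k$-derivation* is a sequence of applications of these rules in which every clause read or written has size at most $k$. We call $k$ the *width*. The largest weight that a $k$-derivation from $(\mathcal F,\top)$ can give to $\Box$ is denoted $LB_k(\mathcal F,\top)$.

Thus a Max-RES step is allowed exactly when its two premises mention at most $k$ variables together. A compensation clause counts even if it could be absorbed afterwards. For instance, the chain resolution rule of [1] is a $2$-derivation and its cycle resolution rule is a $3$-derivation. Counting short clauses gives only the following bounds.

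**Proposition 2.** *Let $\mathcal F$ have $n$ variables and let $M=(2n+1)^k$. The value $LB_k(\mathcal F,\top)$ is attained in fewer than $(\top+1)^M$ steps. Whether it is positive can be decided in space polynomial in $M$ and the input size.*

**Proof.** Clauses longer than $k$ never change. The rest of the formula is a vector of at most $M$ weights in $[0..\top]$, and a shortest derivation repeats no vector. A nondeterministic algorithm can guess the steps while storing one vector, and Savitch's theorem applies. ∎

The next example is the loop of [1], with its variables renamed.

**Example 3.** Let all weights be $1$ and let $\top\ge2$. Resolving $s\vee t$ with $\bar s\vee t\vee x$ gives $t\vee x$ and $s\vee t\vee\bar x$. Resolving the latter with $s\vee\bar t\vee\bar x$ gives $s\vee\bar x$. Resolving the two new binary clauses restores the three initial ones. Hence Max-RES moves in both directions between
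$$\{s\vee t,\ \ \bar s\vee t\vee x,\ \ s\vee\bar t\vee\bar x\}\qquad\text{and}\qquad\{t\vee x,\ \ s\vee\bar x\}.$$
If we regard the ternary clauses as machinery, one binary clause is being exchanged for two.

## 4 Exchange Systems

We now describe such exchanges abstractly. The resulting systems are succinct presentations of commutative semigroups, or reversible Petri nets. The classical hardness proof for these relies on very large counters [16]. Our systems will never hold two copies of an object, which is why $\top=2$ will suffice.

**Definition 4.** An *exchange system* $S$ has a base $q\ge2$, a number of digits $r\ge0$, a finite set of *types* and a set of *rules*. There is a start type $a_0$ and a goal type $z\neq a_0$. An *address* is a number $0\le v<q^r$ with digits $v_1,\dots,v_r$, least significant first. An *object* $a(v)$ is a type with an address. A *configuration* is a multiset of objects, written as a sum. There are two kinds of rules.

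- A *fork* $a\leftrightarrow b+c$, where $a,b,c$ are distinct types. It has an *instance* $a(v)\leftrightarrow b(v)+c(v)$ for each address $v$.
- A *write* $(a,b,j,\sigma,\tau)$, where $a\ne b$ are types and $\sigma\ne\tau$ are digits. It has an instance $a(v)\leftrightarrow b(v')$ for each $v$ with $v_j=\sigma$, where $v'$ is $v$ with digit $j$ changed to $\tau$.

A *move* replaces one side of an instance by the other within a configuration. A *run* is a sequence of moves starting from $a_0(0)$. Let $d(S)$ be the least length of a run that produces an object of type $z$, or $\infty$ if there is none. The system is *tidy* if:

- (T1) no run reaches a configuration with a repeated object;
- (T2) when $d(S)<\infty$, some run produces $z(0)$ while using each instance alternately in its two directions.

Condition (T2) will let us recycle soft clauses. Tidy systems will be used to search graphs of the following kind.

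**Definition 5.** A *word graph* has vertex set $\Delta^N$, where $\Delta$ is an alphabet containing $0$. It has a symmetric adjacency relation and a set of *target* words that excludes $0^N$. It is presented by $N$ and a deterministic finite automaton $\mathcal A$ over $\Delta\times\Delta$, with two sets of states $Z\subseteq F$. After reading two words in parallel, $\mathcal A$ is in $F$ iff they are adjacent. It is in $Z$ iff they are adjacent and one of them is a target. We write $|\mathcal A|$ for the number of transitions, and $\ell\le\infty$ for the distance from $0^N$ to the nearest target.

**Lemma 6.** *Every word graph has a tidy system $S$ such that $d(S)\ge\ell$, and $d(S)$ is finite iff $\ell$ is. The system can be taken in either of two forms:*

*(i) with base $q$, $r$ digits and $O(|\mathcal A|qr)$ rules, provided that $N=q^r$ and $r\ge1$;*

*(ii) with $r=0$ and $O(|\mathcal A|N)$ rules.*

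*It is computable in time polynomial in the stated bound.*

**Proof.** See Appendix A. ∎

## 5 Encoding Exchange Systems as Max-SAT

Fix a tidy system $S$. Put $d=d(S)$ and $k=r+3$. We add three new types and two forks,
$$z\leftrightarrow z'+z_0,\qquad z'\leftrightarrow z+z_1 .$$
From now on, moves and runs refer to the extended system. A run of at most $d$ moves cannot use the new forks. It therefore holds no repeated object and no object of type $z_0$ or $z_1$.

### 5.1 The Formula

There is an *address variable* $p_{j,\sigma}$ for each $1\le j\le r$ and $0\le\sigma<q$. Those with first index $j$ form *row* $j$. Let $P_v=p_{1,v_1}\vee\dots\vee p_{r,v_r}$, which is empty if $r=0$. Each type $a$ has two variables, which form its *hub* $h_a\vee g_a$. The object $a(v)$ will be represented by the clause $h_a\vee g_a\vee P_v$, of size $k-1$.

We write $D\vee(l\equiv l')$ for the two clauses $D\vee\bar l\vee l'$ and $D\vee l\vee\bar l'$.

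A *corridor* has an *anchor* variable $o$, a first literal $y_0$, a last literal $y_{r+1}$, and a *guard* $G$ that is either empty or an address variable. It introduces new *interior* variables $y_1,\dots,y_r$ and the clauses
$$o\vee p_{j,\sigma}\vee(y_{j-1}\equiv y_j)\quad(1\le j\le r,\ 0\le\sigma<q),\qquad\qquad o\vee G\vee(y_r\equiv y_{r+1}).$$
The binary clauses $o\vee y_0,\dots,o\vee y_{r+1}$ are the *pairs* on the corridor. They are not added to the formula. The purpose of a corridor is that only a clause with a literal from every row can cross it.

An *arm* from $(o,l)$ to the type $a$, with guard $G$, consists of two corridors. The first has anchor $o$, runs from $l$ to $h_a$, and has no guard. The second has anchor $h_a$, runs from $o$ to $g_a$, and has guard $G$. Thus the pairs on the arm lead from $o\vee l$, called its *port*, to the hub of $a$.

Each rule has its own variables and contributes two *central* clauses and some arms.

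- A fork $a\leftrightarrow b+c$ has variables $s,t,x$. Its central clauses are $\bar s\vee t\vee x$ and $s\vee\bar t\vee\bar x$, as in Example 3. It has unguarded arms from $(s,t)$ to $a$, from $(t,x)$ to $b$, and from $(s,\bar x)$ to $c$.
- A write $(a,b,j,\sigma,\tau)$ has variables $s,t$. Its central clauses are $s\vee t\vee(p_{j,\sigma}\equiv p_{j,\tau})$. It has an arm from $(s,t)$ to $a$ with guard $p_{j,\sigma}$, and an arm from $(s,t)$ to $b$ with guard $p_{j,\tau}$.

Let $\mathcal H$ be the set of all central and corridor clauses. They have size at most $4$, and size $3$ when $r=0$.

All hubs count as pairs. Any other pair *belongs* to the unique rule on whose arms it lies. A *token* is a clause $D\vee P_v$ in which $D$ is a pair. Its *value* is an object or the empty configuration $0$, defined as follows.

- If $D$ is the hub of $a$, or lies on the arm of a fork that leads to $a$, the value is $a(v)$.
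- If $D$ belongs to a write $(a,b,j,\sigma,\tau)$, the value is $a(v)$ when $v_j=\sigma$, it is $b(v)$ when $v_j=\tau$, and it is $0$ otherwise.

A second set of clauses, $\mathcal G$, turns the objects $z_0(0)$ and $z_1(0)$ into $\Box$. Take a new variable $\omega$, and put $\omega_0=\omega$ and $\omega_1=\bar\omega$. For each $\epsilon\in\{0,1\}$, write the hub token of $z_\epsilon(0)$ as $T_\epsilon=l_1\vee\dots\vee l_{k-1}$, with $l_1=g_{z_\epsilon}$. Take new variables $f_1,\dots,f_{k-1}$, a separate set for each $\epsilon$. For $1\le i<k$, the set $\mathcal G$ contains the *long* clause
$$L_i=f_1\vee\dots\vee f_i\vee\bar l_i\vee l_{i+1}\vee\dots\vee l_{k-1},$$
of size $k$, and the *short* clause $\bar f_i\vee\omega_\epsilon$.

For $\top\ge2$ and $1\le W\le\top$, the formula $\mathcal F(S,W)$ consists of the hub token of $a_0(0)$ with weight $1$, and the clauses of $\mathcal H\cup\mathcal G$ with weight $W$.

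### 5.2 From Derivations to Runs

A derivation is free to combine clauses in ways that we did not intend. To control all of them at once, we give every clause of size at most $k$ a *label*. A label is either *finite* (an object or $0$) or the symbol $\infty$.

**Lemma 7.** *There is a labelling $\mu$ with the following properties, for every clause $C$ with $|C|<k$ and every variable $y$ not in $C$.*

- *(L1) If $\mu(C)$ is finite, then $\mu(C\vee y)$ and $\mu(C\vee\bar y)$ are finite. Their sum equals $\mu(C)$ or is obtained from it by one move.*
- *(L2) If $\mu(C)=\infty$, then one of $\mu(C\vee y)$ and $\mu(C\vee\bar y)$ is $\infty$, $z_0(0)$ or $z_1(0)$.*
- *(L3) Tokens are labelled with their values, the clauses of $\mathcal H\cup\mathcal G$ with $0$, and $\Box$ with $\infty$. A clause labelled with an object has size at least $k-1$.*

**Proof.** See Appendix B. ∎

By (L1), every extension of a clause with label $0$ has label $0$. The labelling turns each step of a derivation into at most three moves.

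**Lemma 8.** *Every $k$-derivation of $\Box$ from $(\mathcal F(S,W),\top)$ has more than $d/3$ steps. In particular, there is none if $d=\infty$.*

**Proof.** We show by induction that the following holds after $i\le d/3$ steps:

1. all clauses of the formula have finite labels;
2. every clause labelled with an object has weight $1$;
3. the sum of the labels is contained in a configuration that some run reaches within $3i$ moves.

This suffices, since $\mu(\Box)=\infty$. The case $i=0$ follows from (L3).

All runs considered below have at most $d$ moves. So they hold neither $z_0(0)$ nor $z_1(0)$, and they repeat no object. In particular, a clause labelled with an object is never aggregated with a second copy.

Absorption only removes a clause. A split costs at most one move, by (L1).

A Max-RES step can be decomposed as follows. It takes weight $m$ from each premise. It splits the first premise along $B\setminus A$ and the second along $A\setminus B$. Finally, it merges $x\vee A\vee B$ and $\bar x\vee A\vee B$ into $A\vee B$.

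A premise with label $0$ yields only pieces with label $0$. A premise labelled with an object has size at least $k-1$, so it is split at most once, at the cost of at most one move. The two merged clauses have finite labels other than $z_0(0)$ and $z_1(0)$. Hence $\mu(A\vee B)$ is finite by (L2), and the merge costs at most one move by (L1).

If both premises have label $0$, so do all the conclusions. Otherwise $m=1<\top$. Then the premises labelled with objects disappear, and the new clauses receive weight $1$.

Finally, suppose that hardening is applied to a clause $C$ labelled with an object. Its weight is $1<\top$, so the formula contains a proper subclause $C'$ of $C$. The label of $C'$ is finite and nonzero, hence $|C'|=k-1$. By (L1), splitting $C'$ would lead, within one more move, to a configuration containing $\mu(C)$ twice. This is impossible. So hardening affects only clauses with label $0$. ∎

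### 5.3 From Runs to Derivations

The converse direction needs no rule other than Max-RES.

**Lemma 9.** *Let $d<\infty$. If $W\ge q^r$, then $LB_k(\mathcal F(S,W),\top)\ge1$. If $W=\top$, then $LB_k(\mathcal F(S,W),\top)=\top$.*

**Proof.** We represent a configuration by the hub tokens of its objects, each with weight $1$.

Let $l\vee R$ and $l'\vee R$ be tokens, and suppose that a clause $\bar l\vee l'\vee R'$ with $R'\subseteq R$ is present. Resolving it with the first token is a step of width $k$. It replaces that token by the second, and leaves the compensation clause $l\vee\bar l'\vee R$. Call this step a *slide*. The compensation clause is exactly what the opposite slide needs.

By slides, a token travels along an arm in either direction, provided that its address contains the guard, if there is one. A central clause of a write lets a token at the port change digit $j$ between $\sigma$ and $\tau$. At a fork, the steps of Example 3, with $P_v$ attached to the tokens, have width $k$. They exchange $s\vee t\vee P_v$ for $t\vee x\vee P_v$ and $s\vee\bar x\vee P_v$. The merging direction needs no other clause, and it leaves the two central clauses with $P_v$ attached. Thus any move is executed by carrying tokens from hubs to ports, exchanging them, and carrying the results to their hubs.

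The clauses in motion have nonzero labels. For the tokens this is (L3). For the intermediate clause $s\vee t\vee\bar x\vee P_v$, apply (L1) to $s\vee\bar x\vee P_v$ and the variable $t$. Every clause left behind extends a clause of $\mathcal H$, so it has label $0$. Together with (T1), this shows that a clause in motion is never aggregated with another one. It keeps weight $1$, so each step takes just one unit from its other premise.

Execute the run given by (T2), and then the two new forks from left to right at address $0$. The first execution of an instance takes at most one unit from each clause of its rule. Every later execution reverses the previous one and uses only the clauses that it left. A rule has at most $q^r$ instances, so $W\ge q^r$ is enough. So is $W=\top$, since mandatory clauses are never consumed.

We now have $T_0$ and $T_1$. Resolving $T_\epsilon$ with $L_1,\dots,L_{k-1}$ in turn gives $f_1\vee\dots\vee f_{k-1}$. The short clauses reduce this clause to $\omega_\epsilon$, and one more step gives $\Box$. All these steps have width at most $k$.

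If $W=\top$, we first repeat the two new forks $\top$ times. The copies of $T_0$ and $T_1$ are aggregated until both clauses are mandatory, and the same final steps give $(\Box,\top)$. ∎

When $W=\top$, one extra unit of width makes the whole run unnecessary.

**Lemma 10.** *There is a $(k+1)$-derivation of $(\Box,\top)$ from $(\mathcal F(S,\top),\top)$ with $O(k^2)$ Max-RES steps.*

**Proof.** Assume that $\omega_\epsilon$ is false, and apply unit propagation to the mandatory clauses. The short clauses falsify all the $f_i$. Then $L_{k-1},\dots,L_1$ falsify $T_\epsilon$, including $P_0$. From then on, a falsified pair on an arm of a fork falsifies all pairs on that arm. Moreover, falsifying the second or third port of a fork falsifies the first.

For $\epsilon=0$ this falsifies, in turn, the third port of $z\leftrightarrow z'+z_0$, the hub of $z$, the hub of $z'$, and the second port of that same fork. These two ports contain $\bar x$ and $x$, which is a conflict. The case $\epsilon=1$ is symmetric.

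The propagation uses $O(k)$ clauses of size at most $k$. For each propagated literal $l$, we derive $\omega_\epsilon\vee l$ by resolving the clause that implied $l$ with the binary clauses derived earlier. Each step mentions only $\omega$ and the variables of that clause. The conflicts give $\omega_0$ and $\omega_1$, and hence $\Box$. ∎

## 6 The Complexity of Bounded Resolution

The results hold in each of two settings, which lie at opposite ends of the framework.

- *Almost mandatory:* $\top\ge2$ is any fixed number, and exactly one clause is soft.
- *Purely soft:* $\top$ exceeds the sum of all weights, so no clause is ever mandatory.

**Theorem 11.** *Deciding whether $LB_k(\mathcal F,\top)>0$ is EXPSPACE-complete when $k$ is part of the input, and PSPACE-complete for each fixed $k\ge3$. Hardness holds:*

*(a) for almost mandatory instances, even under the promise that $LB_k$ is $0$ or $\top$;*

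*(b) for purely soft instances. Here the weights can be polynomially bounded when $k$ is fixed. For $k=3$, all weights can be $1$ and all clauses of size at most $3$.*

**Proof.** We may assume $k\le n$, so membership follows from Proposition 2.

For hardness, fix a deterministic one-tape Turing machine, and take an input on which it uses at most $N$ cells. Write its configurations as words of length $N$, with blank symbol $0$ and with the state attached to the scanned symbol. Draw an arc from each configuration to its successor, and an arc from $0^N$ to the initial configuration. Two words are adjacent if an arc joins them in either direction. The targets are the accepting configurations, which have no successor.

This is a word graph, and its automaton can be built in time polynomial in the input length. Every word has at most one outgoing arc, so the property of leading to a target is the same at both ends of an arc. Therefore $\ell<\infty$ iff the machine accepts.

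We obtain $S$ from Lemma 6 as follows.

- For an exponential space bound, use form (i) with $q=2$ and $r$ polynomial.
- For a polynomial space bound and fixed $k\ge4$, use form (i) with $r=k-3$ and $q$ polynomial.
- For a polynomial space bound and $k=3$, use form (ii).

For (a), take $W=\top$. For (b), take $W=q^r$, which is $1$ when $k=3$, and let $\top$ exceed the sum of the weights. In every case $\mathcal F(S,W)$ is computable in polynomial time. Lemmas 8 and 9 complete the proof. ∎

The same construction bounds the length of derivations, with no complexity assumption.

**Theorem 12.** *In each of the two settings there are the following instances with $LB_k>0$.*

*(i) For all $k\ge4$ and $q\ge2$, an instance with $O(k^2q)$ variables and $O(k^2q^2)$ literal occurrences, in which every $k$-derivation of $\Box$ has more than $2^{\,q^{k-3}-2}$ steps.*

*(ii) For $k=3$ and all $N\ge2$, an instance with $O(N)$ clauses, in which every $3$-derivation of $\Box$ has more than $2^{N-2}$ steps.*

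*In the purely soft setting the weights are at most $q^{k-3}$ in (i) and equal to $1$ in (ii). In the almost mandatory setting, $(\Box,\top)$ has a $(k+1)$-derivation with $O(k^2)$ steps.*

**Proof.** Read the words of $\{0,1\}^N$ as binary numbers. Let consecutive numbers be adjacent, and let $1^N$ be the only target. The automaton has constant size and $\ell=2^N-1$.

For (i), apply Lemma 6(i) with $r=k-3$ and $N=q^r$. There are $O(kq)$ rules, and each contributes $O(k)$ variables and $O(kq)$ clauses of size at most $4$. The set $\mathcal G$ has $O(k^2)$ literal occurrences. For (ii), apply Lemma 6(ii).

Choose $W$ and $\top$ as in Theorem 11. Lemma 9 gives $LB_k>0$. By Lemma 8, every $k$-derivation of $\Box$ has more than $(2^N-1)/3\ge2^{N-2}$ steps. The last claim is Lemma 10. ∎

For fixed $k\ge4$ the bound is $2^{\Omega(n^{k-3})}$. For fixed $\top$, Proposition 2 shows that $2^{O(n^k)}$ steps always suffice, so the exponent of $n$ is optimal up to an additive $3$. For $q=2$ the formulas have $O(k^2)$ literals and need more than $2^{2^{k-3}-2}$ steps. Without the width limit, the algorithm Max-DP of [1] solves the same formulas in time $2^{O(k^2)}$.

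**Remark 13.** Lemma 8 allows all four rules, while Lemmas 9 and 10 use only Max-RES. Hence both theorems remain true if absorption, hardening or split are left out. In the purely soft setting nothing is ever absorbed, so the convention on absorbed compensation clauses plays no role there.

## 7 Conclusions and Future Work

Unrestricted variable elimination has the same worst-case bound in SAT and in Max-SAT [1]. We have shown that this parallelism fails for resolution of bounded width $k\ge3$. In SAT, the short clauses form a record of facts that only grows. In Max-SAT they form a memory that can be rewritten. Our results concern the best bound that a given width allows. They do not bound the running time of a procedure that fires only selected patterns, such as the solver of [1].

Three questions remain open.

- What is the complexity of $LB_2$? This case contains chain resolution, and our construction does not reach it.
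- Do the lower bounds survive some slack, for instance when width $2k$ is allowed on a formula for which width $k$ suffices?
- Does EXPSPACE-hardness hold for unweighted formulas?

## A Construction of the Exchange System

In this appendix we prove Lemma 6. We first use rules of a more liberal form, and then reduce them to forks and writes. We may assume that no transition of $\mathcal A$ enters its initial state $e_0$.

### A.1 The Liberal System

There are two tapes, $\nu=1,2$. The *cell* $\alpha^\nu(i)$ says that tape $\nu$ holds the letter $\alpha$ at position $i$. The object $I$ creates the tapes. The *editor* $E^\nu$ rewrites tape $\nu$. The states of $\mathcal A$ read both tapes, replacing the cells by *records*. Runs start from $I(0)$. For $0\le i<N$, the instances are:

1. $I(i)\leftrightarrow I(i+1)+0^1(i)+0^2(i)$.
2. $I(N)\leftrightarrow e_0(0)+E^1(0)$.
3. $E^\nu(i)\leftrightarrow E^\nu(i+1)+\mathit{mark}(i)$.
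4. $E^\nu(i)+0^\nu(i)\leftrightarrow E^\nu(i)+\alpha^\nu(i)$, for $\alpha\ne0$.
5. $e(i)+\alpha^1(i)+\beta^2(i)\leftrightarrow e'(i+1)+[e,\alpha,\beta](i)$, if $\mathcal A$ goes from $e$ to $e'$ on $(\alpha,\beta)$.
6. $e(N)\leftrightarrow[e](0)+\mathit{ok}(0)$, for $e\in F$.
7. $e(N)\leftrightarrow[e](0)+z(0)$, for $e\in Z$.
8. $\mathit{ok}(0)+E^1(0)\leftrightarrow \mathit{ok}(0)+E^2(0)$.

Every reachable configuration has one of two shapes, because moves in both directions preserve this property. The first shape consists of $I(i)$ and one cell of each tape at every position below $i$. The second shape consists of:

- one editor, with a mark at every position below it;
- records at the positions below some $i\le N$, which spell a computation of $\mathcal A$ from $e_0$ to a state $e$;
- one cell of each tape at every position from $i$ to $N-1$;
- the object $e(i)$ or, if $i=N$, possibly the right side of rule 6 or 7 for $e$ instead.

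Neither shape repeats an object, which proves (T1).

A configuration determines a word on each tape, if we take letters from cells and records and read missing positions as $0$. The *current word* is that of tape $1$ when the editor is $E^2$, and that of tape $2$ otherwise. It is initially $0^N$. Only rule 8 changes it, and always to an adjacent word. Rule 7 produces $z(0)$ only when the current word is at distance at most $1$ from a target. Thus at least $\ell$ moves are needed.

Conversely, take a path from $0^N$ to a target, and create the tapes. For each edge of the path, the editor writes the next word on its tape and returns to position $0$. Then the automaton reads both tapes. We apply rule 6, switch editors with rule 8, and undo rule 6 and the reading. At the last edge we apply rule 7 instead, which gives $z(0)$.

To prove (T2), we attach to each instance a condition. The instance turns it from false to true when applied from left to right, and no other instance changes it. The conditions are:

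- rule 1: position $i$ has been created;
- rule 2: an editor is present;
- rule 3: the editor is $E^\nu$ and stands beyond $i$;
- rule 4: letter $i$ of tape $\nu$ is $\alpha$;
- rule 5: its record is present;
- rules 6 and 7: both objects of the right side are present;
- rule 8: the editor is $E^2$.

Hence the uses of each instance alternate in direction.

### A.2 Reduction to Forks and Writes

For form (i), represent $b(N)$ by $\hat b(0)$, where $\hat b$ is a new type. Each liberal rule, that is, each choice of the parameters other than $i$, receives its own auxiliary types.

If a rule contains an object $b(i+1)$, replace it by $b_1(i)$. Put $b_{r+1}=\hat b$, and for $1\le j\le r$ add the writes
$$(b_j,b,j,\sigma,\sigma+1)\quad(0\le\sigma<q-1),\qquad\qquad(b_j,b_{j+1},j,q-1,0).$$
These writes increment an address. Each object $b_j(v)$ with $j\le r$ is the left side of exactly one of their instances. It therefore leads to a unique object of type $b$ or $\hat b$, which we call its *meaning*. The meaning of $b_1(i)$ is $b(i+1)$.

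All objects in a rule now have the same address. The types on each side are distinct, and the right side has at least two objects. Using forks with auxiliary types, merge the left side into a single object, and break that object into the right side. The meaning of each new object is the sum of the meanings of its parts. For the object that joins the two sides we use its left parts. Objects of the liberal system mean themselves.

Rules 2, 6, 7 and 8 have now acquired instances at addresses $i\ne0$. These are never enabled. Indeed, each of their sides contains $\hat I(i)$, $e_0(i)$, $\hat e(i)$, $[e](i)$ or $\mathit{ok}(i)$, and no such object occurs in the two shapes above.

Consequently, every move of a run either preserves the meaning of the configuration or changes it by one liberal move. Meanings are nonempty, so (T1) and the bound $d(S)\ge\ell$ carry over. Each liberal instance is executed by a fixed sequence of distinct new instances, or by its reverse. Different liberal instances use disjoint sequences, so (T2) carries over too. There are $O(|\mathcal A|)$ liberal rules, and each yields $O(qr)$ new ones.

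For form (ii), regard each liberal object as a type. Replace each of the $O(|\mathcal A|N)$ liberal instances by forks, in the same way. ∎

## B Construction of the Labelling

In this appendix we prove Lemma 7. Until Section B.3, clauses do not mention $\omega$ or the variables $f_i$. We use four facts, which can be read off Section 5.1.

- (F1) Every clause of $\mathcal H$ contains a pair. A satisfied clause of $\mathcal H$ stays satisfied when a whole row is made true.
- (F2) The variable $x$ of a fork occurs only in the pairs $t\vee x$ and $s\vee\bar x$. All other variables occur in pairs only positively.
- (F3) Only literals of the form $h_a$, $s$ or $t$ lie in several pairs. No three pairs form a triangle, because the types of a fork are distinct and the variable $t$ of a write lies in one pair. Hence a clause of size $k$ contains at most two tokens.
- (F4) Consecutive pairs on a corridor give tokens of equal value at address $v$. The only possible exception is the last two pairs, when there is a guard and it is not in $P_v$.

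### B.1 Local Implication

For a clause $C$, let $\mathcal H_C$ consist of all central clauses, together with the clauses of the corridors that have an interior variable in $C$. We say that $C$ is *locally implied* if $\mathcal H_C\models C$. Every extension of a locally implied clause is locally implied.

**Lemma 14.** *Let $C$ contain no token. If $\mathcal H\not\models C$, then some model of $\mathcal H$ falsifies $C$ and satisfies all tokens. If $\mathcal H\models C$, then $C$ contains a pair and is locally implied.*

**Proof.** Suppose first that $C$ contains no pair. Falsify $C$, and make all remaining variables true, except the variables $x$ of forks. In each fork $s\vee t$ now holds, so an unassigned $x$ can be chosen to satisfy both of its pairs. By (F2), all pairs are satisfied. Hence so are all tokens and, by (F1), all of $\mathcal H$.

Now suppose that $C$ contains a pair. Then it has no positive literal in some row $j$. Making that row true keeps $C$ false, preserves satisfied clauses of $\mathcal H$, and satisfies all tokens. This proves the first claim.

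For the second claim, suppose that a model of $\mathcal H_C$ falsifies $C$. Make row $j$ true. In every corridor outside $\mathcal H_C$, give $y_1,\dots,y_{j-1}$ the value of $y_0$, and give $y_j,\dots,y_r$ the value of $y_{r+1}$. The result is a model of $\mathcal H$ that falsifies $C$. ∎

The two corridors of a fork that start at $x$ and at $\bar x$ are its *branches*. A *low assignment* is defined as follows. All address variables and all variables of the form $h_a,g_a,s,t$ are false. The variables $x$ are arbitrary. Each interior variable has the value of the first literal of its corridor.

In each fork, exactly one branch then starts with a true literal. We call this branch *raised*, and we are free to choose which one it is. A low assignment satisfies all central clauses and all corridors other than the raised branches. It falsifies every token whose pair is not on a raised branch.

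**Lemma 15.** *If $T$ is a token and $y$ is a variable not in $T$, then $T\vee y$ or $T\vee\bar y$ is not locally implied. In particular, $T$ is not locally implied.*

**Proof.** We need a model of $\mathcal H_{T\vee y}$ that falsifies $T$. Take a low assignment that raises no branch carrying the pair of $T$ and, if possible, no branch with $y$ in its interior. The latter is impossible only when that pair and $y$ are on the two different branches of one fork. In that case, make true the last variable of the branch of $y$, which is $h_b$ or $h_c$. This satisfies that branch. The changed variable does not occur in $T$, in the other branch, or in a central clause. ∎

### B.2 Labels over the Variables of $\mathcal H$

A clause $C$ without tokens has label $0$ if $\mathcal H\models C$, and label $\infty$ otherwise. A token is labelled with its value.

It remains to label the two extensions of a token $T$, with address $v$, by a variable $y$. In Cases 1–3, one extension $T\vee l$ contains a second token $T'$. We use the first case that applies.

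1. *The pairs of $T$ and $T'$ lie on different arms of one fork $a\leftrightarrow b+c$.* They then share $s$ or $t$. One of them is on the first corridor of the arm to $a$, and the other is on a branch. Suppose that this branch leads to $b$; for $c$, exchange the two names. Put $\mu(T\vee l)=b(v)$. Put $\mu(T\vee\bar l)=c(v)$ if $T$ is on the arm to $a$, and $\mu(T\vee\bar l)=0$ otherwise.
2. *$T$ and $T'$ have equal values; or they have the same pair, which belongs to a write $(a,b,j,\sigma,\tau)$, and they differ by exchanging $p_{j,\sigma}$ and $p_{j,\tau}$.* Label $T\vee l=T\cup T'$ with one of the two values, chosen once for this clause. Put $\mu(T\vee\bar l)=0$.
3. *Any other situation with a second token.* Put $\mu(T\vee l)=0$ and $\mu(T\vee\bar l)=\mu(T)$.
4. *Neither extension contains a second token.* By Lemma 15, one extension is not locally implied. Label it with $\mu(T)$, and label the other with $0$.

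These definitions are consistent. Cases 1–3 give $T\cup T'$ the same label whether we start from $T$ or from $T'$, and by (F3) there is no third token. By (F2), both extensions contain a second token only when $T=s\vee t\vee P_v$ and $y=x$ in a fork. Either reading of Case 1 then gives $\mu(T\vee x)=b(v)$ and $\mu(T\vee\bar x)=c(v)$.

In all four cases, (L1) holds for $C=T$. The next lemma connects the clauses that contain tokens with those that do not.

**Lemma 16.** *A clause that contains a token and has a nonzero label is not locally implied.*

**Proof.** Lemma 15 covers tokens and Case 4. For each remaining clause $C$, we give a model of $\mathcal H_C$ that falsifies it.

*The clause is $T\cup T'$.* Pairs on the two branches of a fork share no literal. So some low assignment raises no branch carrying the pair of $T$ or of $T'$. This is the required model.

*The clause is $T\vee\bar l$ in Case 1.* Then $T$ is on the arm to $a$, and $l$ is one of the literals $y_0,\dots,y_{r+1}$ of a branch. Take a low assignment that raises this branch, and make its last variable true.

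*The clause is $T\vee\bar l$ in Case 3, and $l$ is an address variable.* Take a low assignment that raises no branch carrying the pair of $T$, and make $l$ true. Also make $t$ true in every write to which that pair does not belong. The only corridor that $\mathcal H_C$ may contain carries the pair of $T$. Its literals $y_0,\dots,y_{r+1}$ are all still false, so it is satisfied.

It remains to check the central clauses of a write $(a,b,j,\sigma,\tau)$ to which the pair belongs. Since $\mu(T)\ne0$, we have $v_j\in\{\sigma,\tau\}$. Since $l\notin T$ and Case 2 does not apply, $l$ is neither $p_{j,\sigma}$ nor $p_{j,\tau}$. Both variables are therefore false, and the central clauses hold.

*The clause is $T\vee\bar l$ in Case 3, and $l$ is not an address variable.* The two tokens have the same address and different values, and their pairs share a literal. If this literal were $s$ or $t$, both pairs would belong to one rule, and Case 1 or 2 would apply. So it is some $h_a$.

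Make $h_a$ and the variables of $P_v$ false. Make false each $w$ such that $h_a\vee w\vee P_v$ is a token with the same value as $T$. Make all other variables true, except that in each fork $x$ takes the value of $s$. This falsifies $T\vee\bar l$. The central clauses of forks hold because $x=s$, and those of writes hold because $t$ is true. Every corridor in $\mathcal H_C$ has anchor $h_a$, and it is satisfied by (F4). ∎

We can now check (L1) and (L2) for a clause $C$ that has size less than $k$ and contains no token.

Suppose that $\mu(C)=0$. An extension without tokens is implied by $\mathcal H$, so it has label $0$. An extension with a token is locally implied by Lemma 14, so it has label $0$ by Lemma 16.

Suppose that $\mu(C)=\infty$. The model given by Lemma 14 falsifies one of the two extensions. That extension contains no token and is not implied, so it has label $\infty$.

Lemma 14 also shows that every clause without a pair, including $\Box$, has label $\infty$. A clause of $\mathcal H$ without a token has label $0$ by definition. A clause of $\mathcal H$ with a token exists only when $r\le1$, and has the form $T\vee\bar l$. It receives label $0$ in Case 1 if it is central in a fork. Otherwise it receives label $0$ in Case 2, using (F4) for corridor clauses.

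### B.3 Labels over All the Variables

Write a clause as $C=C'\vee C''$, where $C''$ collects the literals over $\omega$ and the variables $f_i$. For nonempty $C''$, use the first line that applies.

- If $C$ is a long clause, or the short clauses imply $C''$, then $\mu(C)=0$.
- If $C'$ is a token, then $C''$ is a single literal. Put $\mu(C)=\mu(C')$ if this literal is positive, and $\mu(C)=0$ if it is negative.
- Otherwise, $\mu(C)=\mu(C')$.

Now (L3) holds, since only clauses that contain a token are labelled with objects.

The short clauses imply no unit clause, and no clause over the variables $f_i$ of a single $\epsilon$. Also, a long clause contains no token. Hence (L1) holds when a token is extended by one of the new variables.

In the remaining cases, $|C|<k$ and $C'$ contains no token, so $\mu(C)$ is $0$ or $\infty$.

Suppose that $\mu(C)=0$. Then $\mu(C')=0$ or the short clauses imply $C''$. Either property passes to both extensions and gives them label $0$. This completes (L1).

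Suppose that $\mu(C)=\infty$. Then $\mu(C')=\infty$ and the short clauses do not imply $C''$. Some extension $C\vee l$ keeps both properties: use Section B.2 for a variable of $\mathcal H$, and a model of the short clauses that falsifies $C''$ for a new variable. This extension has label $\infty$, unless it is a long clause $L_i$.

In that last case consider $C\vee\bar l$. It is not long, because distinct long clauses have distinct sets of variables. Its second part is not implied by the short clauses. If $i=1$ and $l=\bar l_1$, the clause is $T_\epsilon\vee f_1$, whose label is $z_\epsilon(0)$. Otherwise its first part uses only variables of $T_\epsilon$ and lacks the positive literal $g_{z_\epsilon}$. It then contains no pair, so its label is $\infty$. This completes (L2) and the proof of Lemma 7. ∎
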